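# DUAL CONVERGENCE OF AUGMENTED LAGRANGIAN METHODS AT DEGENERATE SOLUTIONS OF SUBANALYTIC PROBLEMS: AN EXACT CRITERION, WITH APPLICATION TO COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the multiplier estimates of the safeguarded augmented Lagrangian method converge, for problems with smooth subanalytic (for instance, analytic) data over a compact convex set. No constraint qualification or second-order condition is assumed. Subproblems are solved only to approximate stationarity, with tolerances whose product with the penalty parameter decreases geometrically. We consider the runs whose primal accumulation points are solutions; after localization, this covers runs converging to a local minimizer. All such runs have bounded dual sequences if and only if the problem is calm. In all of them the dual sequence converges to a point of the safeguarding box if and only if the box contains the negative of a Fréchet subgradient of the optimal value function at zero. The main step shows that the dual increments are asymptotically normal to the strata of a fixed stratification, and that sequences with square-summable increments of this kind converge. For problems with complementarity constraints and twice continuously differentiable subanalytic data, we deduce that the dual sequence is bounded whenever the iterates converge to a local minimizer satisfying MPCC-LICQ. It converges if, in addition, the minimizer is strict and the box is large enough.

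**Key words.** Augmented Lagrangian, dual sequence, degenerate constraints, complementarity constraints, optimal value function, Lipschitz stratification.

**AMS subject classifications.** 90C30, 90C31, 90C33, 65K05, 32B20.

**1. Introduction.** This paper concerns the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & h(x)=0,\ g(x)\le 0,\ x\in X,\end{array}\tag{1.1}$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. The closed convex set $X$ represents simple constraints that are not penalized. The constraints may be degenerate, so that the multiplier set at a solution can be unbounded or empty. We ask what happens in that case to the multiplier estimates of the safeguarded augmented Lagrangian method, the scheme underlying ALGENCAN [1].

A basic source of degeneracy is the mathematical program with complementarity constraints (MPCC)

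$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & G(x)\ge0,\ H(x)\ge0,\ \langle G(x),H(x)\rangle\le0,\end{array}\tag{1.2}$$

where $G,H:\mathbb R^n\to\mathbb R^s$. Its multiplier sets are unbounded whenever they are nonempty.

Izmailov, Solodov and Uskov [16] studied the method on both problem classes. They argued that it has an intrinsic dual stabilization property, in that dual sequences tend to converge although the multiplier set is unbounded. Their evidence was a local theorem under second-order sufficiency [13], together with experiments in which the dual iterates usually stayed bounded. They also showed why the property matters. For (1.2), under the MPCC-linear independence constraint qualification (MPCC-LICQ), bounded dual iterates give strong stationarity of feasible accumulation points, while otherwise only C-stationarity is guaranteed. See [5] for refinements.

Much is now known about *boundedness* of the dual iterates along subsequences converging to feasible points. It holds under quasinormality [2]. For constraints with locally Lipschitz derivatives, the error bound condition is the weakest constraint qualification that guarantees it [3]; see also [17]. These results do not give convergence of the dual sequence. They also do not apply to (1.2) at points that satisfy MPCC-LICQ and have $G_i=H_i=0$ for some $i$, because the error bound fails there. The boundedness results for MPCC in [4] concern a variant that keeps complementarity in the subproblems.

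*Convergence* of the dual sequence is classical for convex problems [26]; safeguarded versions are treated in [10]. For nonconvex problems with nonunique multipliers, it is known for dual starting points near a multiplier that satisfies second-order sufficiency [13], a noncriticality condition [15], or variational sufficiency [27]. In the other direction, when subproblems are solved globally, multipliers and penalty parameters can both stay bounded only if the augmented dual problem has a solution [11]. We know of no necessary and sufficient condition for dual convergence of the safeguarded method in the nonconvex case.

We give such a condition for subanalytic data and compact $X$. Let $p(u)$ be the optimal value of (1.1) with the right-hand sides of the constraints perturbed by $u$. The problem is *calm* if $p(u)\ge p(0)-O(\|u\|)$, a property equivalent to exact penalization [9]. We call $y$ a *regular multiplier* if

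$$p(u)\ge p(0)-\langle y,u\rangle-o(\|u\|)\quad\text{as }u\to0,\tag{1.3}$$

that is, if $-y$ is a Fréchet subgradient of $p$ at zero.

Consider any run of Algorithm 3.1 below whose primal accumulation points solve (1.1). We prove that its dual sequence is bounded if the problem is calm, and converges if the safeguarding box contains a regular multiplier. The initial multiplier and penalty parameter are arbitrary, and the iterates need only be approximate stationary points of the subproblems.

Both conditions are exact. If subproblems are solved globally, the dual sequence tends to infinity when calmness fails. It cannot converge to a point of the box when the box contains no regular multiplier. In particular, it can oscillate forever under the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth. We make no claim about the rate of dual convergence or about boundedness of the penalty parameters.

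The convergence proof has two parts. The first shows that the distance to a regular multiplier decreases up to summable errors, so that the dual increments are square-summable. The usual Fejér argument stops there, because accumulation points of the dual sequence need not be regular. The second part shows that the increments are, again up to summable errors, normal to the strata of a fixed stratification of the dual space. We then construct functions with Lipschitz gradients tangent to all the strata, which rules out a slow drift. The idea of obtaining such functions from Whitney's extension theorem is due to Kirchheim, Kopecká and Müller [19], who studied projections onto finitely many subspaces. We carry it over to subanalytic sets by means of Lipschitz stratifications.

Section 2 contains this geometric result, and Section 3 the general theory for (1.1). In Section 4 we show that, for twice continuously differentiable data, every strict local minimizer of (1.2) satisfying MPCC-LICQ has a regular multiplier. For subanalytic data and a large enough box, this proves dual stabilization at all such points, with no second-order sufficiency or strict complementarity.

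Our notation is as follows. The norm $\|\cdot\|$ is Euclidean. For a closed convex set $S$, the projection onto $S$ is $\Pi_S$ and the normal cone at $x$ is $N_S(x)$. A dot denotes differentiation along a curve. The letter $C$ stands for positive constants that may change from line to line.

**2. Sequences with increments normal to a stratification.** We call a set *definable* if it is globally subanalytic, and a mapping definable if its graph is. Semialgebraic sets, bounded subanalytic sets, and analytic functions restricted to compact subanalytic subsets of their domains are definable. Definability is preserved by Boolean operations, projections, closures, infima and differentiation.

A *stratification* is a finite partition into definable $C^1$ manifolds, called strata. It is *compatible* with a family of sets if each stratum is contained in, or disjoint from, each of them. We write $T_y$ for the tangent space at $y$ to the stratum containing $y$. A vector field $\xi$ is *tangent* on a set $W$ if $\xi(y)\in T_y$ for all $y\in W$.

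We use the following published results.

(F1) *Elementary properties* [12]. A definable subset of $\mathbb R$ is a finite union of points and intervals. Every point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable $C^1$ curve in that set (curve selection). A bounded definable function $w$ of $t>0$ is monotone near zero and has a limit $w(0)$. Moreover, $w(t)-w(0)$ and $t\dot w(t)$ are $O(t^\alpha)$ for some $\alpha>0$. If a continuous definable function $\varphi\ge0$ on a compact set has a nonempty zero set $Z$, then $\operatorname{dist}(\cdot,Z)\le C\varphi^\alpha$ for some $\alpha\in(0,1]$ (Łojasiewicz inequality).

(F2) *Stratification of mappings* [12]. Let a continuous definable mapping between compact definable sets be given. Both sets can be stratified, compatibly with finitely many given definable subsets, so that each stratum of the domain is mapped submersively onto a stratum of the target.

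(F3) *Thom stratifications* [21]. Let $r$ be a continuous definable function on a compact set. This set has a stratification, compatible with finitely many given definable subsets, such that $r$ has constant rank on each stratum and the following holds. If points $z^i$ of a stratum $S'$ converge to a point $z$ of a stratum $S$, and $\ker d(r|_{S'})(z^i)\to T$, then $\ker d(r|_S)(z)\subset T$.

(F4) *Lipschitz stratifications* [23, 22]. A compact definable set $\Sigma$ has a Lipschitz stratification compatible with finitely many given definable subsets. The union $\Sigma^j$ of its strata of dimension at most $j$ is closed. If $\Sigma^0\ne\emptyset$, there is $C_0$ with the following property. Whenever $j\ge1$ and $W$ is a compact set with $\Sigma^{j-1}\subset W\subset\Sigma^j$, every $\ell$-Lipschitz tangent field on $W$ extends to a $C_0\ell$-Lipschitz tangent field on $\Sigma^j$.

(F5) *Arc property* [20]. A bounded definable set is a finite disjoint union of definable sets $A$ such that any $y,y'\in A$ are joined in $A$ by a piecewise $C^1$ arc of length at most $C\|y-y'\|$.

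(F6) *Whitney extension* [28, Chapter VI]. Let $W\subset\mathbb R^d$ be bounded, and let $\xi:W\to\mathbb R^d$ be Lipschitz. Suppose that $\psi:W\to\mathbb R$ satisfies

$$|\psi(y')-\psi(y)-\langle\xi(y),y'-y\rangle|\le C\|y'-y\|^2\quad\forall\,y,y'\in W.$$

Then $\psi$ extends to a function on $\mathbb R^d$ whose gradient is bounded, Lipschitz, and equal to $\xi$ on $W$. (The data extend by continuity to the closure of $W$, so $W$ need not be closed.)

The following lemma supplies the test functions for our convergence argument.

LEMMA 2.1. *Let a stratification of a compact definable set $\Sigma\subset\mathbb R^d$ be given, and let $a,b\in\Sigma$ be distinct. Then there is $\psi:\mathbb R^d\to\mathbb R$ with $\psi(a)\ne\psi(b)$ whose gradient is bounded, Lipschitz, and tangent on $\Sigma$.*

*Proof.* Refining a stratification can only shrink the spaces $T_y$. We may therefore assume that it is as in (F4), with $a,b\in\Sigma^0$. Let $P_y$ be the orthogonal projector onto $T_y^\perp$.

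We first show the following. If $j\ge1$ and a Lipschitz field $\xi$ on $\Sigma^j$ is tangent on $\Sigma^{j-1}$, then its normal component $\nu(y)=P_y\xi(y)$ is Lipschitz on $\Sigma^j$.

Subtract from $\xi$ a Lipschitz tangent extension of $\xi|_{\Sigma^{j-1}}$. This does not change $\nu$, so we may assume that $\xi=0$ on $\Sigma^{j-1}$. Then

$$\|\xi(y)\|\le C\delta(y),\qquad\delta(y)=\operatorname{dist}(y,\Sigma^{j-1}).\tag{2.1}$$

This gives the Lipschitz estimate for pairs of points one of which lies in $\Sigma^{j-1}$.

Now let $y,y'\in\Sigma^j\setminus\Sigma^{j-1}$, and let $w\in T_y$ be a unit vector. The field equal to $\delta(y)w$ at $y$ and to zero on $\Sigma^{j-1}$ is tangent and 1-Lipschitz. Extending it by (F4) and evaluating at $y'$, we get $\operatorname{dist}(w,T_{y'})\le C_0\|y-y'\|/\delta(y)$. The spaces $T_y$ and $T_{y'}$ have the same dimension, so $\|P_y-P_{y'}\|$ satisfies the same bound. By (2.1),

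$$\|\nu(y)-\nu(y')\|\le\|P_y-P_{y'}\|\,\|\xi(y)\|+\|\xi(y)-\xi(y')\|\le C\|y-y'\|,$$

as claimed.

Next, partition each $\Sigma^j\setminus\Sigma^{j-1}$, $j\ge1$, according to (F5). List all the pieces as $A_1,\dots,A_N$, in order of nondecreasing $j$. Put $W_0=\Sigma^0$ and $W_i=W_{i-1}\cup A_i$. We construct by induction on $i$ a function $\psi$ with $\psi(a)=1$ and $\psi(b)=0$ whose gradient is bounded, Lipschitz, and tangent on $W_i$. For $i=0$, take a smooth compactly supported function equal to 1 near $a$ and to 0 near the other points of the finite set $\Sigma^0$.

Suppose that $\psi$ has been constructed for $W_{i-1}$, and let $A_i\subset\Sigma^j\setminus\Sigma^{j-1}$. Then $\Sigma^{j-1}\subset W_{i-1}\subset W_i\subset\Sigma^j$. Hence $\nu(y)=P_y\nabla\psi(y)$ is Lipschitz on $W_i$ and vanishes on $W_{i-1}$. We claim that

$$|\langle\nu(y),y'-y\rangle|\le C\|y'-y\|^2\quad\forall\,y,y'\in W_i.\tag{2.2}$$

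If one of the two points lies in $W_{i-1}$, then $\|\nu(y)\|\le C\|y'-y\|$, and (2.2) follows. Otherwise join $y$ to $y'$ by an arc $\chi$ in $A_i$ as in (F5). Its velocity lies in $T_{\chi(t)}$ and is thus orthogonal to $\nu(\chi(t))$. Therefore

$$\langle\nu(y),y'-y\rangle=\int\langle\nu(y)-\nu(\chi(t)),\dot\chi(t)\rangle\,dt,$$

and the bound on the length of $\chi$ gives (2.2).

By (2.2), the pair $(\psi,\nabla\psi-\nu)$ satisfies the hypotheses of (F6) on $W_i$. Its extension has the same values at $a$ and $b$, and its gradient is tangent on $W_i$. This completes the induction. ∎

For a stratification of $\Sigma$, define

$$\mathcal N=\{(y,v)\mid y\in\Sigma,\ v\perp T_y\}.$$

THEOREM 2.2. *Let a stratification of a compact definable set $\Sigma\subset\mathbb R^d$ be given. Suppose that $\{w^j\}\subset\mathbb R^d$ satisfies*

$$\sum_j\|w^{j+1}-w^j\|^2<\infty,\qquad\sum_j\operatorname{dist}\big((w^{j+1},\,w^{j+1}-w^j),\,\mathcal N\big)<\infty.$$

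*Then $\{w^j\}$ converges.*

*Proof.* Since $\operatorname{dist}(w^j,\Sigma)\to0$, the sequence is bounded and its accumulation points lie in $\Sigma$. Suppose that $a\ne b$ are two of them, and take $\psi$ from Lemma 2.1. Then

$$\psi(w^{j+1})-\psi(w^j)=\langle\nabla\psi(w^{j+1}),w^{j+1}-w^j\rangle+O(\|w^{j+1}-w^j\|^2).$$

The function $(y,v)\mapsto\langle\nabla\psi(y),v\rangle$ vanishes on $\mathcal N$ and is Lipschitz on bounded sets. Hence both terms on the right are absolutely summable. Thus $\{\psi(w^j)\}$ converges, contradicting $\psi(a)\ne\psi(b)$. ∎

**3. General dual convergence theory.** Unless stated otherwise, the following assumption is in force throughout this section.

(A) *The set $X$ is compact, convex and definable. The functions $f,h,g$ are continuously differentiable and definable on a neighborhood of $X$. Problem* (1.1) *is feasible.*

Write $d=l+m$, $\Phi=(h,g)$, $K=\{0\}\times\mathbb R^m_-$ and $Y=\mathbb R^l\times\mathbb R^m_+$. Dual variables are denoted by $y=(\lambda,\mu)$. The optimal value function is

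$$p(u)=\inf\{f(x)\mid x\in X,\ \Phi(x)-u\in K\},$$

and we put $f_*=p(0)$. The Lagrangian is $L(x,y)=f(x)+\langle y,\Phi(x)\rangle$. For $c>0$, the augmented Lagrangian is

$$\begin{aligned}L_c(x,y)&=f(x)+\frac1{2c}\big(\|\Pi_Y(y+c\Phi(x))\|^2-\|y\|^2\big)\\&=f(x)+\min\Big\{\langle y,u\rangle+\frac c2\|u\|^2\ \Big|\ \Phi(x)-u\in K\Big\}.\end{aligned}\tag{3.1}$$

The method below is [16, Algorithm 2.1] with the usual safeguarding by projection. We also allow the constraint $x\in X$ and inexact solution of the subproblems.

ALGORITHM 3.1. Fix a nonempty box $B=[\bar\lambda_{\min},\bar\lambda_{\max}]^l\times[0,\bar\mu_{\max}]^m$ and a point $\bar y^0\in B$. Fix $c_0>0$, $\theta\in[0,1)$, $\rho>1$, $\gamma\in(0,1)$ and $M\ge0$. For $k=0,1,\dots$, perform the following steps.

1. With $\varepsilon_k=M\gamma^{2k}/c_k$, find $x^{k+1}\in X$ such that
$$\operatorname{dist}\big(-\nabla_xL_{c_k}(x^{k+1},\bar y^k),\,N_X(x^{k+1})\big)\le\varepsilon_k.$$

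2. Put
$$y^{k+1}=\Pi_Y(\bar y^k+c_k\Phi(x^{k+1})),\qquad\bar y^{k+1}=\Pi_B(y^{k+1}),$$
$$\sigma_{k+1}=\big\|\big(h(x^{k+1}),\,\min\{\mu^{k+1},-g(x^{k+1})\}\big)\big\|_\infty.$$

3. If $k\ge1$ and $\sigma_{k+1}>\theta\sigma_k$, take any $c_{k+1}\ge\rho c_k$. In all other cases take any $c_{k+1}\ge c_k$.

A *run* is any sequence generated in this way, and $\{y^k\}$ is its *dual sequence*. Define

$$\Delta^k=y^{k+1}-\bar y^k,\qquad u^{k+1}=\frac{\Delta^k}{c_k}=\Big(h(x^{k+1}),\,\max\Big\{g(x^{k+1}),-\frac{\bar\mu^k}{c_k}\Big\}\Big).\tag{3.2}$$

We call a quadruple $(x,y,u,\varepsilon)$ *admissible* if $x\in X$, $y\in Y$, and

$$\Phi(x)-u\in K,\qquad\langle y,\Phi(x)-u\rangle=0,\qquad\operatorname{dist}(-\nabla_xL(x,y),N_X(x))\le\varepsilon.$$

Admissible quadruples form a closed definable set, which contains $(x^{k+1},y^{k+1},u^{k+1},\varepsilon_k)$ for every $k$. Admissibility implies $p(u)\le f(x)$. For $u=0$ and $\varepsilon=0$ it says that $y$ is a Lagrange multiplier at $x$.

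Along any $C^1$ curve of admissible quadruples defined on an open interval,

$$\Big|\frac{d}{dt}f(x)+\langle y,\dot u\rangle\Big|\le\varepsilon\|\dot x\|.\tag{3.3}$$

Indeed, the velocity of such a curve in a convex set is orthogonal to the normal cone. Applied to $X$, this gives $|\langle\nabla_xL(x,y),\dot x\rangle|\le\varepsilon\|\dot x\|$. Applied to $K$, with $y\in N_K(\Phi(x)-u)$, it gives $\langle y,\Phi'(x)\dot x\rangle=\langle y,\dot u\rangle$.

We need three lemmas. The first is the only place where the test in step 3 is used.

LEMMA 3.1. *If $\{y^k\}$ is bounded, then $\sum_k\|u^k\|^\alpha<\infty$ for every $\alpha\in(0,1]$.*

*Proof.* Fix an inequality constraint $i$. Let $u_i^k$ denote the corresponding component of $u^k$, and put $\tau_i^k=\min\{\mu_i^k,-g_i(x^k)\}$. By (3.2), either $|\tau_i^k|=|u_i^k|$, or else $u_i^k<0$ and $\tau_i^k=\mu_i^k<|u_i^k|$. In particular, $\sigma_{k+1}\le\|u^{k+1}\|\le C/c_k$.

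Along the indices $k$ with $\sigma_{k+1}>\theta\sigma_k$, the numbers $c_k$ grow at least geometrically. The sum of $\sigma_{k+1}^\alpha$ over these indices is therefore finite. For the other $k\ge1$ we have $\sigma_{k+1}^\alpha\le\theta^\alpha\sigma_k^\alpha$. Consequently $\sum_k\sigma_k^\alpha<\infty$.

It remains to consider, for each $i$, the indices $k$ with $|u_i^k|>\sigma_k$. At such an index, $u_i^k<0$ and $\mu_i^k\le\sigma_k$. Let $j<k$ be two consecutive indices of this kind. Safeguarding does not increase $\mu_i$, and $\{c_k\}$ is nondecreasing, so

$$|u_i^k|\le\frac{\bar\mu_i^{k-1}}{c_{k-1}}\le\frac{\sigma_j}{c_0}+\sum_{j<q<k}\sigma_q.$$

Raise this to the power $\alpha$, use subadditivity of $t\mapsto t^\alpha$, and sum over such $k$. ∎

The next lemma relates the objective value to the multiplier at all approximately stationary points, whether or not they minimize anything. Its proof follows the pattern of the semismoothness theorem for tame mappings [8].

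LEMMA 3.2. *Let $(x^j,y^j,r_jv^j,r_j)$ be admissible, with $\{y^j\}$ and $\{v^j\}$ bounded, $r_j>0$, $r_j\to0$ and $f(x^j)\to f_*$. Then*

$$\frac{f(x^j)-f_*}{r_j}+\langle y^j,v^j\rangle\to0.$$

*Proof.* Suppose not. Curve selection gives a definable curve of admissible quadruples $(x,y,rv,r)$, with $y$ and $v$ bounded, along which $r\downarrow0$, $f(x)\to f_*$, and the expression above stays away from zero. Take $r$ as the parameter.

By (F1), $y$ and $v$ have limits $y(0)$ and $v(0)$, while $r\dot x\to0$ and $r\dot v\to0$. Inequality (3.3) reads

$$\Big|\frac d{dr}f(x)+\langle y,v+r\dot v\rangle\Big|\le r\|\dot x\|.$$

Hence $df(x)/dr\to-\langle y(0),v(0)\rangle$. The quotient $(f(x)-f_*)/r$ has the same limit, a contradiction. ∎

We now connect the algorithm with Section 2. The final step in the construction of the stratification below is the standard argument that places isotropic sets in conormal bundles; cf. [18, Chapter VIII].

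LEMMA 3.3. *Consider a run with $\{y^k\}$ bounded and $f(x^k)\to f_*$. Then*

$$\sum_k\big|c_k(f(x^{k+1})-f_*)+\langle y^{k+1},\Delta^k\rangle\big|<\infty.\tag{3.4}$$

*Moreover, some closed ball $\Sigma\supset B$ has a stratification, compatible with the faces of $B$, for which*

$$\sum_k\operatorname{dist}\big((y^{k+1},\Delta^k),\,\mathcal N\big)<\infty.\tag{3.5}$$

*Proof.* Choose $R$ so that $\Sigma=\{y\mid\|y\|\le R\}$ contains $B$ and all $y^k$. Let $\mathcal A$ be the set of all $z=(x,y,v,\pi,r,e)$ such that $(x,y,rv,re)$ is admissible, $f(x)-f_*=r\pi$, and

$$\|y\|\le R,\qquad\|v\|\le1,\qquad|\pi|\le R+1,\qquad0<r\le1,\qquad0\le e\le1.$$

This set is bounded and definable. Put

$$Z=\{z\in\operatorname{cl}\mathcal A\mid r=e=0\}.$$

By Lemma 3.2,

$$\pi+\langle y,v\rangle=0\quad\text{on }Z.\tag{3.6}$$

Apply (F3) to the coordinate function $r$ on $\operatorname{cl}\mathcal A$, compatibly with $\mathcal A$ and $Z$. Consider a stratum $S'\subset\mathcal A$. Since $r|_{S'}$ has constant rank, every vector $\dot z\in\ker d(r|_{S'})$ is the velocity of a curve in $S'$ on which $r$ is constant. Dividing (3.3) by $r$, we obtain

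$$|\dot\pi+\langle y,\dot v\rangle|\le e\|\dot x\|.$$

Every point $z$ of a stratum $S\subset Z$ is the limit of points of one such stratum $S'$. We may assume that the kernels at these points converge. Since $r=0$ on $S$, their limit contains the tangent space to $S$ at $z$. As $e=0$ at $z$, every vector tangent to $S$ satisfies $\dot\pi+\langle y,\dot v\rangle=0$. Subtracting this from the derivative of (3.6), we find that

$$\langle v,\dot y\rangle=0\tag{3.7}$$

for all vectors tangent to strata of $Z$.

Property (3.7) persists under refinement. Apply (F2) to the projection $z\mapsto y$ from $Z$ to $\Sigma$, compatibly with the strata of $Z$ and the faces of $B$. For each $z\in Z$, every vector of $T_y$ is then the component $\dot y$ of a vector tangent to the stratum through $z$. Thus

$$(y,v)\in\mathcal N\quad\forall\,z\in Z.\tag{3.8}$$

Returning to the iterates, put

$$r_k=\|u^{k+1}\|+\frac{\gamma^k}{c_k},\qquad v^k=\frac{u^{k+1}}{r_k},\qquad\pi_k=\frac{f(x^{k+1})-f_*}{r_k},\qquad e_k=\frac{\varepsilon_k}{r_k}.\tag{3.9}$$

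Then $e_k\le M\gamma^k$, and $r_k\to0$ by Lemma 3.1. Lemma 3.2 gives $|\pi_k|\le R+1$ for large $k$. Hence $z^k=(x^{k+1},y^{k+1},v^k,\pi_k,r_k,e_k)$ lies in $\mathcal A$ for large $k$, and its accumulation points lie in $Z$.

By the Łojasiewicz inequality, $\operatorname{dist}(z^k,Z)\le C(r_k+e_k)^\alpha$, which is summable by Lemma 3.1. In view of (3.6) and (3.8), the sequences

$$|\pi_k+\langle y^{k+1},v^k\rangle|\qquad\text{and}\qquad\operatorname{dist}((y^{k+1},v^k),\mathcal N)$$

are summable. Finally, $\Delta^k=c_kr_kv^k$, where the factors $c_kr_k=\|\Delta^k\|+\gamma^k$ are bounded. Since $\mathcal N$ is invariant under scaling of its second component, (3.4) and (3.5) follow. ∎

We can now prove the main result.

THEOREM 3.4. *Assume* (A), *and consider a run of Algorithm 3.1 in which every accumulation point of $\{x^k\}$ solves* (1.1).

(a) *If the problem is calm, then $\{y^k\}$ is bounded.*

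(b) *If $B$ contains a regular multiplier, then $\{y^k\}$ converges. Its limit lies in $B$ and is a Lagrange multiplier at every accumulation point of $\{x^k\}$.*

*Proof.* Suppose that (a) fails. Along a subsequence, $\|y^{k+1}\|\to\infty$ and $x^{k+1}$ tends to a solution $\bar x$. Since $X$ and $B$ are bounded, $c_k\to\infty$. By (3.2) and feasibility of $\bar x$, we have $u^{k+1}\to0$ along this subsequence, while $c_k\|u^{k+1}\|\to\infty$.

Curve selection yields a definable curve $(x,u,\bar y,c)$, with $\bar y\in B$ and $(x,\bar y+cu,u,M/c)$ admissible, along which

$$x\to\bar x,\qquad u\to0,\qquad c\|u\|\to\infty.$$

Take $t=\|u\|$ as the parameter, so that $\langle u,\dot u\rangle=t$. Applying (F1) to $u/t$ and to $x$, we see that $\dot u$ is bounded and $t\dot x\to0$. By (3.3),

$$\frac d{dt}f(x)\le-\langle\bar y,\dot u\rangle-ct+\frac{M\,t\|\dot x\|}{ct}\to-\infty.$$

Therefore $(p(u)-f_*)/\|u\|\le(f(x)-f_*)/t\to-\infty$, contradicting calmness. This proves (a).

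To prove (b), let $\hat y\in B$ be regular. Then the problem is calm, so $\{y^k\}$ is bounded. Also $f(x^k)\to f_*$, and thus Lemmas 3.1 and 3.3 apply. The function

$$t\mapsto\sup_{0<\|u\|\le t}\frac{\max\{0,\,f_*-\langle\hat y,u\rangle-p(u)\}}{\|u\|}$$

is definable and tends to zero with $t$. By (F1) it is $O(t^\alpha)$ for some $\alpha\in(0,1]$. Since $f(x^{k+1})\ge p(u^{k+1})$, for large $k$ we have

$$c_k(f(x^{k+1})-f_*)+\langle\hat y,\Delta^k\rangle\ge-C\|\Delta^k\|\,\|u^{k+1}\|^\alpha.$$

Together with (3.4) and Lemma 3.1, this gives $\langle y^{k+1}-\hat y,\Delta^k\rangle\le\eta_k$ for some summable sequence $\eta_k\ge0$. As $\hat y\in B$,

$$\|\bar y^{k+1}-\hat y\|^2\le\|y^{k+1}-\hat y\|^2\le\|\bar y^k-\hat y\|^2-\|\Delta^k\|^2+2\eta_k.$$

Hence $\sum_k\|\Delta^k\|^2<\infty$.

Consider the interleaved sequence $\bar y^0,y^1,\bar y^1,y^2,\dots$, and the stratification from Lemma 3.3. The increments are square-summable, because $\|\bar y^{k+1}-y^{k+1}\|\le\|\Delta^k\|$. The steps from $\bar y^k$ to $y^{k+1}$ satisfy (3.5). The step from $y^k$ to $\bar y^k$ is orthogonal to the smallest face of $B$ containing $\bar y^k$. That face contains the stratum through $\bar y^k$, so $(\bar y^k,\bar y^k-y^k)\in\mathcal N$.

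By Theorem 2.2, the interleaved sequence converges, and its limit lies in $B$. The last assertion follows by passing to the limit in the admissible quadruples $(x^{k+1},y^{k+1},u^{k+1},\varepsilon_k)$. ∎

We next show that the two conditions cannot be weakened. Call a run *global* if, in addition to step 1,

$$L_{c_k}(x^{k+1},\bar y^k)\le\min_{x\in X}L_{c_k}(x,\bar y^k)+\varepsilon_k\quad\forall\,k.\tag{3.10}$$

Global runs exist, since exact minimizers are stationary. The primal assertion of the next theorem is essentially known [7]; we include its short proof.

THEOREM 3.5. *Assume* (A). *In a global run, every accumulation point of $\{x^k\}$ solves* (1.1), *and the dual sequence behaves as follows.*

(a) *If the problem is not calm, then $\|y^k\|\to\infty$.*

(b) *If it is calm but $B$ contains no regular multiplier, then $\{y^k\}$ is bounded and $\liminf_k\|y^{k+1}-\bar y^k\|>0$.*

(c) *If $B$ contains a regular multiplier, then $\{y^k\}$ converges to a regular multiplier in $B$.*

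*Proof.* By (3.1) and (3.10), for every $u\in\mathbb R^d$,

$$f(x^{k+1})+\langle\bar y^k,u^{k+1}\rangle+\frac{c_k}2\|u^{k+1}\|^2\le p(u)+\langle\bar y^k,u\rangle+\frac{c_k}2\|u\|^2+\varepsilon_k.\tag{3.11}$$

If $c_k\to\infty$, taking $u=0$ shows that $u^k\to0$. If $\{c_k\}$ is bounded, so is $\{y^k\}$, and $u^k\to0$ by Lemma 3.1. Thus accumulation points of $\{x^k\}$ are feasible, and (3.11) with $u=0$ shows that they are optimal.

Now consider any subsequence along which $y^{k+1}$ is bounded, $\bar y^k\to y^*$ and $\|\Delta^k\|\to\delta$. We claim that

$$\liminf_{u\to0}\frac{p(u)-f_*+\langle y^*,u\rangle}{\|u\|}\ge-\delta.\tag{3.12}$$

Apply Lemma 3.2 to the quantities (3.9), and multiply by the bounded factors $c_kr_k$. Along the subsequence this gives $c_k(f(x^{k+1})-f_*)+\langle y^{k+1},\Delta^k\rangle\to0$. Multiplying (3.11) by $c_k$, we obtain

$$c_k\big(p(u)-f_*+\langle\bar y^k,u\rangle\big)+\frac{c_k^2}2\|u\|^2\ge-\frac{\delta^2}2-o(1),\tag{3.13}$$

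where $o(1)$ does not depend on $u$.

If $c_k\to c<\infty$, then $\delta=0$. In the limit, (3.13) gives $p(u)-f_*+\langle y^*,u\rangle\ge-c\|u\|^2/2$, which implies (3.12).

Let $c_k\to\infty$, and suppose that the left side of (3.12) is less than $-\kappa$ for some $\kappa>\delta$. The norms of the vectors $u$ for which the quotient is less than $-\kappa$ form a definable set accumulating at zero. This set therefore contains all small positive numbers. For large $k$, choose such a $u$ with $\|u\|=\kappa/c_k$. Then (3.13) gives $-\kappa^2/2\ge-\delta^2/2$ in the limit, a contradiction. This proves (3.12).

By (3.12), a bounded subsequence of $\{y^k\}$ forces calmness, which proves (a). If $\delta=0$, then (3.12) says that $y^*\in B$ is regular. Together with Theorem 3.4, this proves (b) and (c). ∎

Combining the two theorems gives the announced criterion.

COROLLARY 3.6. *Assume* (A), *fix the parameters of Algorithm 3.1, and consider all runs whose primal accumulation points solve* (1.1). *Their dual sequences are all bounded if and only if the problem is calm. They all converge to points of $B$ if and only if $B$ contains a regular multiplier.*

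REMARK 3.1. Theorem 3.4 also applies to local minimizers and to unbounded $X$, including $X=\mathbb R^n$. Suppose that $x^k\to\bar x$, where $\bar x$ is a local minimizer near which $X$ and the data are definable. Replace $X$ by its intersection with a small closed ball centered at $\bar x$. The iterates eventually lie in the interior of the ball, so a tail of the run is a run for the localized problem. Calmness and regularity then refer to the localized value function.

REMARK 3.2. A multiplier is regular if $p(u)\ge f_*-\langle y,u\rangle-c\|u\|^2/2$ for some $c$ and all $u$, that is, if it is the dual part of a saddle point of $L_c$. This covers all multipliers of convex programs. After localization, it also covers all multipliers satisfying second-order sufficiency [25]. Regularity is strictly weaker. For $f(x)=x_1^4+x_1x_2$ and $h(x)=x_2$, we have $p(u)=-3(|u|/4)^{4/3}$ near zero. Here the multiplier $0$ is regular, but no saddle point exists.

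The next example shows that MFCQ, which gives bounded dual sequences, does not give convergent ones. It is a variant of the known examples in which no single multiplier certifies second-order optimality; see [6].

EXAMPLE 3.1. Identify $\mathbb R^2$ with $\mathbb C$, and let $e_1,e_2,e_3$ be the cube roots of unity. For $x=(\xi,t)\in\mathbb C\times\mathbb R$, let $X=\{|\xi|\le1,\ |t|\le1\}$, $f(x)=t$, and

$$g_i(x)=\langle e_i,\xi^2\rangle-|\xi|^2/4-t,\qquad i=1,2,3.$$

Since $\max_i\langle e_i,w\rangle\ge|w|/2$, the inequality $g(x)\le u$ implies $t\ge|\xi|^2/4-\|u\|_\infty$. Hence the origin is the unique solution, quadratic growth holds, and the problem is calm. MFCQ holds as well, and the multiplier set is the unit simplex.

For small $w\in\mathbb C$, put $u_i=\langle e_i,w\rangle$. Taking $\xi^2=\pm w$ shows that $p(\pm u)\le-|w|/4$, so (1.3) fails for every $y$. If $\bar\mu_{\max}\ge1$, the dual accumulation points of a global run lie in $B$, being Lagrange multipliers. Theorem 3.5(b) then gives $\liminf_k\|y^{k+1}-y^k\|>0$.

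Definability cannot be replaced by smoothness in Theorem 3.4, even if each iterate is a local minimizer of its subproblem.

EXAMPLE 3.2. Let $n=l=1$, $m=0$, $X=[0,1]$, $B=[-1,1]$, $\bar y^0=0$ and $c_k=\rho^k$. Choose $f$ and $h$ vanishing on $(-\infty,0]$, with $f>0$ on $(0,1]$, such that

$$f=\rho^{-k},\qquad h=(-1)^k\rho^{-k}\qquad\text{near }x^{k+1}=1/(k+2).$$

These functions can be taken $C^\infty$, because their values decay geometrically while the gaps between the points decay polynomially. The origin is the unique solution, and $0$ is a regular multiplier since $p\ge0=p(0)$. The points $x^k$ form a run converging to the solution, but $y^k$ alternates between 1 and 0. Multiplying the prescribed values of $h$ by $k$ makes the dual sequence unbounded.

**4. Dual convergence for MPCC.** We now turn to (1.2), with $X=\mathbb R^n$,

$$\Phi=(-G,\,-H,\,\langle G,H\rangle),\qquad y=(\mu_G,\mu_H,\mu_0).$$

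Let $\bar x$ be feasible. Interchanging $G_i$ and $H_i$ where necessary, we assume that $G(\bar x)=0$. Put

$$I_0=\{i\mid H_i(\bar x)=0\},\qquad I_+=\{i\mid H_i(\bar x)>0\}.$$

MPCC-LICQ means that the gradients at $\bar x$ of all $G_i$, together with those of $H_i$ for $i\in I_0$, are linearly independent.

Suppose that this condition holds and that $i\in I_0$. There are points near $\bar x$ with $G_i=H_i=t>0$ at which all other active components of $G$ and $H$ vanish. Their constraint violation is $t^2$, while their distance to the feasible set is of order $t$. So the error bound fails, and calmness has to come from the objective function.

Exactness of the penalty $\langle G,H\rangle$ is known under second-order sufficient conditions; see [24]. The next lemma needs only local minimality. Its proof uses a one-sided form of Glaeser's inequality [14], and it does not require definability.

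LEMMA 4.1. *Let $f,G,H$ be twice continuously differentiable near a local minimizer $\bar x$ of* (1.2) *at which MPCC-LICQ holds. Then there are $\hat y\ge0$ and $C$ such that*

$$f(x)-f(\bar x)+\langle\hat y,u\rangle\ge-C\|x-\bar x\|\,\|u\|\tag{4.1}$$

*for all $x$ near $\bar x$ and all small $u$ with $\Phi(x)\le u$. Consequently, the problem restricted to a small closed ball around $\bar x$ is calm. If $\bar x$ is a strict local minimizer, then $\hat y$ is a regular multiplier of the restricted problem.*

*Proof.* By MPCC-LICQ, there are local $C^2$ coordinates $(a,b,w,z)$, centered at $\bar x$, with

$$a=G_{I_0}(x),\qquad b=H_{I_0}(x),\qquad w=G_{I_+}(x).$$

In these coordinates the feasible set is given by $a,b\ge0$, $\langle a,b\rangle=0$ and $w=0$. Let $\varphi$ be $f-f(\bar x)$ in these coordinates. Let $\ell$ be a local Lipschitz constant of $\nabla\varphi$, and put $\kappa=1+\ell/2$.

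Suppose that $q$ is near zero, $e$ is a coordinate vector, and $q+te$ satisfies the relations above for all $t\ge0$. Then

$$0\le\varphi(q)+t\,\partial_e\varphi(q)+\ell t^2/2$$

for $t$ in a fixed interval $[0,t_0]$. Taking $t=\sqrt{\varphi(q)}$, or letting $t\downarrow0$ if $\varphi(q)=0$, we obtain

$$\partial_e\varphi(q)\ge-\kappa\sqrt{\varphi(q)}.\tag{4.2}$$

We first show that, for some $\nu_0\ge0$ and all small $(a,b,z)$ with $a,b\ge0$,

$$\varphi(a,b,0,z)+\nu_0\langle a,b\rangle\ge0.\tag{4.3}$$

The argument is symmetric in each pair $(a_i,b_i)$, so we may assume that $a\le b$. Then $\|a\|^2\le\langle a,b\rangle$.

Let $q=(0,b,0,z)$ and $\varphi_0=\varphi(q)\ge0$. Let $q^i$ be obtained from $q$ by replacing $b_i$ with zero. Increasing $b_i$ from $q$ preserves feasibility, so (4.2) yields

$$\varphi(q^i)\le\varphi_0+\kappa b_i\sqrt{\varphi_0}+\ell b_i^2/2\le(\sqrt{\varphi_0}+\kappa b_i)^2.$$

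Increasing $a_i$ from $q^i$ also preserves feasibility. A second application of (4.2) gives

$$\partial_{a_i}\varphi(q)\ge\partial_{a_i}\varphi(q^i)-\ell b_i\ge-\kappa\sqrt{\varphi_0}-(\kappa^2+\ell)b_i.$$

Hence

$$\varphi(a,b,0,z)\ge\varphi_0-\kappa\sqrt{\varphi_0}\,\|a\|_1-(\kappa^2+\ell)\langle a,b\rangle-\frac\ell2\|a\|^2.$$

The first two terms on the right add up to at least $-\kappa^2\|a\|_1^2/4\ge-s\kappa^2\|a\|^2/4$. This proves (4.3).

Let $\lambda_a,\lambda_b,\lambda_w$ be the partial gradients of $\varphi$ at zero. By (4.2), $\lambda_a,\lambda_b\ge0$. Fix $\nu\ge\nu_0$ with $\lambda_w+\nu H_{I_+}(\bar x)\ge0$, and define $\hat y$ by

$$(\hat\mu_G)_{I_0}=\lambda_a,\quad(\hat\mu_G)_{I_+}=\lambda_w+\nu H_{I_+}(\bar x),\quad(\hat\mu_H)_{I_0}=\lambda_b,\quad(\hat\mu_H)_{I_+}=0,\quad\hat\mu_0=\nu.$$

Let $\Phi(x)\le u=(u_G,u_H,u_0)$, and write $t=\|u\|$ and $\delta=\|x-\bar x\|$. All components of $a$, $b$ and $w$ are at least $-t$. Put

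$$a_i'=\max\{0,a_i-t\},\qquad b_i'=\max\{0,b_i-t\}.$$

Then $a_i-a_i'=\min\{a_i,t\}\in[-t,t]$, and likewise for $b$. It follows that

$$(u_G)_{I_0}\ge a'-a,\qquad(u_H)_{I_0}\ge b'-b,\qquad\langle a,b\rangle=\langle a',b'\rangle+O(\delta t).$$

Moreover, $\langle w,H_{I_+}(x)\rangle\le u_0-\langle a,b\rangle\le O(t)$. The components of $H_{I_+}(x)$ are positive and bounded away from zero, so $w=O(t)$.

Using also $(u_G)_{I_+}\ge-w$ and $u_0\ge\langle a,b\rangle+\langle w,H_{I_+}(x)\rangle$, we obtain

$$\langle\hat y,u\rangle\ge-\langle\lambda_a,a-a'\rangle-\langle\lambda_b,b-b'\rangle-\langle\lambda_w,w\rangle+\nu\langle a',b'\rangle-O(\delta t).$$

On the other hand, the mean value theorem gives

$$\varphi(a,b,w,z)=\varphi(a',b',0,z)+\langle\lambda_a,a-a'\rangle+\langle\lambda_b,b-b'\rangle+\langle\lambda_w,w\rangle+O(\delta t).$$

Adding the last two relations and applying (4.3) proves (4.1), and hence calmness.

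Finally, suppose that $\bar x$ is the only minimizer in the ball. Let $u^j\to0$ satisfy $p(u^j)<f(\bar x)-\langle\hat y,u^j\rangle$, and let $x^j$ attain $p(u^j)$. Every accumulation point of $\{x^j\}$ is feasible and optimal, so $x^j\to\bar x$. Then (4.1) gives (1.3). ∎

THEOREM 4.2. *Apply Algorithm 3.1 to* (1.2), *with $X=\mathbb R^n$. Suppose that $\{x^k\}$ converges to a local minimizer $\bar x$ satisfying MPCC-LICQ, and that $f,G,H$ are twice continuously differentiable and definable near $\bar x$. Then the dual sequence is bounded.*

*If $\bar x$ is a strict local minimizer, there is a number $\mu_*$, depending only on the problem and on $\bar x$, such that the dual sequence converges to a Lagrange multiplier at $\bar x$ whenever $\bar\mu_{\max}\ge\mu_*$.*

*Proof.* Localize as in Remark 3.1, and take $\mu_*=\|\hat y\|_\infty$ with $\hat y$ from Lemma 4.1. Both assertions follow from that lemma and Theorem 3.4. ∎

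Bounded dual sequences yield Karush–Kuhn–Tucker points of (1.2), that is, strongly stationary points; cf. [16, Theorem 3.2]. For data as in Theorem 4.2 and a run converging to a feasible point $\bar x$ that satisfies MPCC-LICQ, we therefore have

$$\bar x\text{ is a local minimizer}\ \Longrightarrow\ \{y^k\}\text{ is bounded}\ \Longrightarrow\ \bar x\text{ is strongly stationary}.$$

In this setting, an unbounded dual sequence shows that the limit is not a local minimizer. Our last example shows that minimality in Theorem 4.2 cannot be weakened to strong stationarity.

EXAMPLE 4.1. Let $n=3$, $s=1$, $G(x)=x_1$, $H(x)=x_2$ and

$$f(x)=x_3^4/4-x_3(x_1+x_2).$$

The origin satisfies MPCC-LICQ and is strongly stationary, since $\nabla f(0)=0$. It is not a local minimizer.

Start with $\bar y^0=0$ and take $c_k=\rho^k$. Let $t_k$ be the unique positive solution of

$$2/t^2=\bar\mu_0^k+c_kt^6/4.$$

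Then $x^{k+1}=(t_k^3/2,\,t_k^3/2,\,t_k)$ is an exact stationary point of the subproblem, with $\mu_G^{k+1}=\mu_H^{k+1}=0$ and $\mu_0^{k+1}=2/t_k^2$. Since $t_k^8\le8/c_k$, the iterates converge to the origin while $\mu_0^k\to\infty$.

## REFERENCES

[1] R. Andreani, E.G. Birgin, J.M. Martínez, and M.L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. SIAM J. Optim. 18 (2007), 1286–1309.

[2] R. Andreani, N.S. Fazzio, M.L. Schuverdt, and L.D. Secchin. A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences. SIAM J. Optim. 29 (2019), 743–766.

[3] R. Andreani, G. Haeser, R.W. Prado, and L.D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Preprint, Optimization Online, 2025; revised 2026.

[4] R. Andreani, M. da Rosa, and L.D. Secchin. On the boundedness of multipliers in augmented Lagrangian methods for mathematical programs with complementarity constraints. Preprint, Optimization Online, 2025.

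[5] R. Andreani, L.D. Secchin, and P.J.S. Silva. Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints. SIAM J. Optim. 28 (2018), 2574–2600.

[6] M. Anitescu. Degenerate nonlinear programming with a quadratic growth condition. SIAM J. Optim. 10 (2000), 1116–1135.

[7] E.G. Birgin, C.A. Floudas, and J.M. Martínez. Global minimization using an augmented Lagrangian method with variable lower-level constraints. Math. Program. 125 (2010), 139–162.

[8] J. Bolte, A. Daniilidis, and A. Lewis. Tame functions are semismooth. Math. Program. 117 (2009), 5–19.

[9] J.V. Burke. Calmness and exact penalization. SIAM J. Control Optim. 29 (1991), 493–497.

[10] A. De Marchi, T. Hoheisel, and P. Mehlitz. Augmented Lagrangian methods for fully convex composite optimization. arXiv:2511.07117, 2025.

[11] M.V. Dolgopolik. Convergence analysis of primal-dual augmented Lagrangian methods and duality theory. arXiv:2409.13974, 2024.

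[12] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84 (1996), 497–540.

[13] D. Fernández and M.V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. 22 (2012), 384–407.

[14] G. Glaeser. Racine carrée d'une fonction différentiable. Ann. Inst. Fourier 13 (1963), 203–210.

[15] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption. Comput. Optim. Appl. 60 (2015), 111–140.

[16] A.F. Izmailov, M.V. Solodov, and E.I. Uskov. Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints. SIAM J. Optim. 22 (2012), 1579–1606.

[17] C. Kanzow and J. Krüger. Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567, 2026.

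[18] M. Kashiwara and P. Schapira. Sheaves on Manifolds. Springer-Verlag, Berlin, 1990.

[19] B. Kirchheim, E. Kopecká, and S. Müller. Do projections stay close together? J. Math. Anal. Appl. 350 (2009), 859–871.

[20] K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In Real Algebraic Geometry, Lecture Notes in Math. 1524, Springer-Verlag, Berlin, 1992, 316–322.

[21] T.L. Loi. Verdier and strict Thom stratifications in o-minimal structures. Illinois J. Math. 42 (1998), 347–356.

[22] N. Nguyen and G. Valette. Lipschitz stratifications in o-minimal structures. Ann. Sci. Éc. Norm. Supér. 49 (2016), 399–421.

[23] A. Parusiński. Lipschitz stratification of subanalytic sets. Ann. Sci. Éc. Norm. Supér. 27 (1994), 661–696.

[24] D. Ralph and S.J. Wright. Some properties of regularization and penalization schemes for MPECs. Optim. Methods Softw. 19 (2004), 527–556.

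[25] R.T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control 12 (1974), 268–285.

[26] R.T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1 (1976), 97–116.

[27] R.T. Rockafellar. Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming. Math. Program. 199 (2023), 375–420.

[28] E.M. Stein. Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton, 1970.
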